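# Quantum maximal coupling and optimal bounds for the SWAP-fidelity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A maximal coupling theorem is established for the quantum Monge–Kantorovich problem of Friedland, Eckstein, Cole and Życzkowski. Any two density matrices of finite order $N$ at trace distance $D$ admit a separable coupling in which the SWAP operator has mean value at least $1-D$. Hence the SWAP-fidelity satisfies $F_S\ge 1-D$, whereas the known fidelity bounds give $(1-D)^2$. We find all cases of equality and show that for $N\ge3$ this was the only missing constraint between the trace distance, the fidelity and the SWAP-fidelity. For commuting states of any order we express the transport cost in closed form through the errors of biased hypothesis tests. Among the resulting linear bounds on $F_S$, only the unbiased one extends to all noncommuting states. A family of four-level states gives the optimal constant for every bias.

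---

*Introduction.*—A basic way to compare two probability distributions is to realize them jointly, so that they agree as often as possible. The least probability of disagreement is the total variation distance. This fact, the maximal coupling lemma, links optimal transport with statistical distinguishability. It is natural to ask how much of it holds for quantum states.

In the quantum setting one optimizes over bipartite states with given marginals, and disagreement is represented by the projector onto the antisymmetric subspace [1–4]. Friedland, Eckstein, Cole and Życzkowski [1] introduced the associated SWAP-fidelity. They bounded it in terms of the fidelity, using results of Zhou *et al.* [3], and solved the problem for one qubit. They also observed that between *diagonal* states quantum transport never costs more than classical transport.

Later work has marked out several limits of this approach. No transport cost determines the trace distance exactly [3]. The antisymmetric cost is not monotone under channels [5]. For $N\ge 3$ its square root violates the triangle inequality [6], and no other fixed cost matrix repairs this [7]. If only separable couplings are allowed [8,9], one does obtain a distance [10]. To our knowledge, however, the best general lower bound on the SWAP-fidelity in terms of the trace distance has remained the one obtained through the fidelity. It is quadratically weaker than the classical bound.

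In this work we prove that the classical bound holds for all pairs of density matrices, and that separable couplings suffice. We then show that it cannot be improved, in two senses. For $N\ge3$ it completes the list of constraints between the trace distance and the two fidelities. For $N\ge4$ its sharp classical analogues for biased tests, which we derive from a closed formula for commuting states, all fail. Proofs are given in the Supplemental Material (SM).

*Classical maximal coupling.*—Let $r,s$ be probability vectors at total variation distance $D$. One leaves the common mass $\min(r_i,s_i)$ in place and moves the remaining mass $D$ arbitrarily.

This recipe has no direct quantum version. Two distinct pure states dominate no common nonzero positive matrix, however close they are, so there may be no mass to leave in place.

*Quantum couplings and proximity of states.*—Let $\Omega_N$ be the set of density matrices of order $N$, with $2\le N<\infty$. Let $\Gamma^Q(\rho^A,\rho^B)$ be the set of bipartite states with marginals $\rho^A,\rho^B\in\Omega_N$. With $S$ the SWAP operator and $C^Q=\frac12(\mathbb 1-S)$, the SWAP-fidelity and the transport cost are [1]

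$$F_S=\max_{\rho^{AB}\in\Gamma^Q}\operatorname{Tr}S\rho^{AB},\qquad T^Q=\min_{\rho^{AB}\in\Gamma^Q}\operatorname{Tr}C^Q\rho^{AB}=\frac{1-F_S}{2}.$$

Write $\Delta=\rho^A-\rho^B=\Delta_+-\Delta_-$ for the splitting into positive and negative parts. The trace distance is $D=\frac12\|\Delta\|_1$ and the fidelity is $F=\|\sqrt{\rho^A}\sqrt{\rho^B}\|_1^2$. It is known [1,3,11] that

$$F\le F_S\le\sqrt F,\qquad 1-D\le\sqrt F\le\sqrt{1-D^2}.\tag{1}$$

Thus $F_S\ge(1-D)^2$, and the transport semidistance $W=\sqrt{T^Q}$ obeys $W\le\sqrt D$, as noted in [1].

*Pure-state decomposition of the trace distance.*—For any vector $u$, not necessarily normalized, put $[u]=|u\rangle\langle u|$. The following result replaces the subtraction of the common mass.

**Proposition 1.** *For any positive semidefinite matrices $A,B$ of order $N$ there are finitely many vectors $u_k,v_k$, some possibly zero, such that*

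$$A=\sum_k[u_k],\qquad B=\sum_k[v_k],\qquad \|A-B\|_1=\sum_k\big\|[u_k]-[v_k]\big\|_1 .$$

In other words, the sources of two mixed states can announce a classical label $k$ which makes both states pure and yet does not help to distinguish them.

Simultaneous decompositions adapted to the fidelity were studied by Uhlmann [12]. Our proof uses the hyperbolic cosine–sine decomposition [13]. The same indefinite geometry underlies Stott's description of maximal lower bounds in the Löwner order [14].

*Quantum maximal coupling.*—We can now state the main result.

**Theorem 2.** *Any $\rho^A,\rho^B\in\Omega_N$ have a separable coupling $\rho^{AB}$ with $\operatorname{Tr}S\rho^{AB}\ge1-D$. Consequently,*

$$F_S\ge1-D,\qquad W\le\sqrt{D/2}.\tag{2}$$

*Equality holds in (2) iff $\rho^A\Delta_-=0$ or $\rho^B\Delta_+=0$.*

The classical cost matrix $\operatorname{diag}(C^Q)$ gives the transport cost $D/2$. Hence no pair of quantum states costs more to transport than a classical pair at the same trace distance costs classically. This extends Proposition 5 of [1] to noncommuting states.

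For qubits, or if one state is pure, one has $F\ge1-D$, and (2) follows from (1). In general $F$ can be as small as $(1-D)^2$.

Separability allows us to treat any *quantum cost matrix*, that is, any $C\ge0$ whose kernel is the symmetric subspace [1]. Let $T^Q_C$ be the corresponding optimal cost, and let $\Lambda_C$ be the maximum of $\langle u,v|C|u,v\rangle$ over orthonormal pairs $u,v$.

**Corollary 3.** *For any quantum cost matrix, $T^Q_C\le\Lambda_C\,D$. Equality is attained for every value of $D\in[0,1]$.*

*The complete set of bounds.*—There is no further relation to be found between the three quantities.

**Theorem 4.** *Let $N\ge3$. A triple in $[0,1]^3$ equals $(D,F,F_S)$ for some pair of states in $\Omega_N$ iff*

$$\max\{F,\,1-D\}\le F_S\le\sqrt F\le\sqrt{1-D^2}.\tag{3}$$

In particular, $\max\{F,1-D\}$ is the best lower bound on $F_S$ which depends only on $D$ and $F$.

*Commuting states and the quantum-to-classical transition.*—Finer information is carried by tests which weigh the two kinds of error differently. For $\gamma\ge1$ let

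$$\delta(\gamma)=\max\big\{\operatorname{Tr}(\rho^A-\gamma\rho^B)_+,\ \operatorname{Tr}(\rho^B-\gamma\rho^A)_+\big\}.$$

Then $1-\delta(\gamma)$ is the least possible value of one error probability plus $\gamma$ times the other, and $\delta(1)=D$.

As in [1], let $T^Q_\alpha$ be the optimal cost for the dephased matrix $\alpha C^Q+(1-\alpha)\operatorname{diag}(C^Q)$, where $\alpha\in[0,1]$.

**Theorem 5.** *For commuting $\rho^A,\rho^B\in\Omega_N$,*

$$T^Q=\frac12\int_0^1\delta(t^{-2})\,dt.\tag{4}$$

*If both states are diagonal then, with $\beta=\sqrt{1-\alpha^2}$ and $\theta=\alpha/(1+\beta)$,*

$$T^Q_\alpha=\frac\beta2\,D+\frac\alpha2\int_0^\theta\delta(t^{-2})\,dt.\tag{5}$$

Here $\delta$ is piecewise linear, so the integrals are elementary. The diagonal problem had been reduced to a convex program [2,6], and solved for qubits and some qutrit pairs [1,2,7]. For example, the diagonals $(\frac34,\frac14,0)$ and $(\frac18,\frac58,\frac14)$ give $\delta(\gamma)=\frac14+(\frac12-\frac\gamma8)_+$ and $T^Q=\frac3{16}$, in agreement with [7].

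The proof combines Blackwell's comparison theorem [15] with a standard integral representation of divergences [16]. It also uses a symmetrization of testing problems familiar from differential privacy [17].

*Biased tests.*—Theorem 2 suggests that commuting pairs might be the most expensive ones at any given value of $\delta(\gamma)$. This fails for every $\gamma>1$.

**Theorem 6.** *Let $\gamma\ge1$ and $N\ge4$. The largest constant $c$ in the inequality*

$$F_S\ge c\,\big(1-\delta(\gamma)\big)$$

*is $2\sqrt\gamma/(1+\gamma)$ for commuting pairs in $\Omega_N$, and $2/(1+\gamma)$ for arbitrary pairs in $\Omega_N$.*

Noncommutativity thus costs exactly a factor $\sqrt\gamma$. It also follows that the right-hand side of (4) is not an upper bound on $T^Q$ for general states. Since $\delta$ is nonincreasing and at most one, such a bound would allow $c=\gamma^{-1/2}$, which exceeds $2/(1+\gamma)$ for $\gamma>1$.

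*Applications.*—The coupling of Theorem 2 is a mixture of pure product states. Jensen's inequality therefore gives the following.

**Corollary 7.** *Let $G$ be jointly concave on $\Omega_N\times\Omega_N$, with $G([u],[v])\ge|\langle u|v\rangle|^2$ for all unit vectors $u,v$. Then $G\ge1-D$.*

Several known inequalities, none of which is used in the proof, are special cases. The choice $G=\sqrt F$ gives the lower Fuchs–van de Graaf bound [11]. The function $\operatorname{Tr}(\rho^A)^s(\rho^B)^{1-s}$, with $0<s<1$, is concave by Lieb's theorem [18]. It gives, for normalized states, the inequality of Audenaert *et al.* behind the quantum Chernoff bound [19]. The superfidelity, concave by [20], gives the bound of Puchała and Miszczak [21]. A single pair of pure-state ensembles thus accounts for all three.

*Outlook and conclusions.*—Two parties with shared randomness can prepare any two prescribed states so that the SWAP test rejects with probability at most $D/2$. Entanglement does not lower this probability in the worst case. For $N\ge 3$ this fact completes the comparison of the SWAP-fidelity with the fidelity and the trace distance.

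For commuting states the transport cost is determined by binary tests. We leave open the sharp bounds on $T^Q$ for noncommuting states when the whole function $\delta$ is prescribed.

---

# Supplemental Material

## A. Pure-state decomposition of the trace distance

For positive semidefinite $A,B$ define

$$h(A,B)=\tfrac12\big(\operatorname{Tr}A+\operatorname{Tr}B-\|A-B\|_1\big)=\operatorname{Tr}A-\operatorname{Tr}(A-B)_+ .$$

This function is symmetric and additive over direct sums. It lies between $0$ and $\min\{\operatorname{Tr}A,\operatorname{Tr}B\}$, and for two states it equals $1-D$.

**Lemma A1.** *Let $a=\|u\|^2$ and $b=\|v\|^2$, not both zero, and let $h=h([u],[v])$. Then*

$$\frac{|\langle u|v\rangle|^2}{a+b}\le h\le\frac{|\langle u|v\rangle|^2}{\max\{a,b\}}.$$

*The second inequality is strict if $0<h<\min\{a,b\}$.*

*Proof.* Apart from zeros, $[u]-[v]$ has eigenvalues $\lambda\ge0$ and $-\mu\le0$. They satisfy

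$$\lambda-\mu=a-b,\qquad \lambda^2+\mu^2=a^2+b^2-2|\langle u|v\rangle|^2.$$

Hence $(\lambda+\mu)^2=(a+b)^2-4|\langle u|v\rangle|^2$. Since $\lambda+\mu=a+b-2h$, we obtain

$$h\,(a+b-h)=|\langle u|v\rangle|^2.$$

All claims now follow from $0\le h\le\min\{a,b\}$. ∎

*Proof of Proposition 1.* Put $\Delta=A-B$.

*(i) Removing common directions.* Suppose that a nonzero vector $w$ lies in the ranges of both $A$ and $B$. Subtract from both matrices the largest multiple $t[w]$ which leaves them positive semidefinite, and record the pair $u=v=\sqrt t\,w$. At least one rank drops, $\Delta$ is unchanged, and the recorded pair contributes zero to the sum of trace norms.

After finitely many steps the ranges intersect trivially. We keep the names $A,B$ for the remaining matrices, and call their ranks $m,n$. If one of them vanishes, the spectral decomposition of the other finishes the proof.

*(ii) Comparing two factorizations.* Write $A=UU^\dagger$ and $B=VV^\dagger$, where $U$ and $V$ have $m$ and $n$ columns. The block matrix $(U\ V)$ is injective, and

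$$\Delta=(U\ V)\,J\,(U\ V)^\dagger,\qquad J=\operatorname{diag}(\mathbb 1_m,-\mathbb 1_n).$$

Thus $\Delta$ has the same range as $(U\ V)$. By Sylvester's law of inertia it has $m$ positive and $n$ negative eigenvalues.

Write $\Delta_+=XX^\dagger$ and $\Delta_-=YY^\dagger$, where $X$ and $Y$ have $m$ and $n$ columns. Then $X^\dagger Y=0$, and $(X\ Y)$ is injective with the same range as $\Delta$. Therefore $(U\ V)=(X\ Y)M$ for a square matrix $M$ with $MJM^\dagger=J$. Equivalently $M^\dagger JM=J$, which in blocks reads

$$M_{11}^\dagger M_{11}-M_{21}^\dagger M_{21}=\mathbb 1,\qquad M_{11}^\dagger M_{12}=M_{21}^\dagger M_{22},\qquad M_{22}^\dagger M_{22}-M_{12}^\dagger M_{12}=\mathbb 1 .$$

In particular $M_{11}$ and $M_{22}$ are invertible. With $K=M_{21}M_{11}^{-1}$, these equations become

$$M_{11}M_{11}^\dagger=(\mathbb 1-K^\dagger K)^{-1},\qquad M_{12}=K^\dagger M_{22},\qquad M_{22}M_{22}^\dagger=(\mathbb 1-KK^\dagger)^{-1}.$$

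Hence $\|K\|<1$ and

$$\begin{aligned}A&=(X+YK)(\mathbb 1-K^\dagger K)^{-1}(X+YK)^\dagger,\\ B&=(XK^\dagger+Y)(\mathbb 1-KK^\dagger)^{-1}(XK^\dagger+Y)^\dagger.\end{aligned}\tag{A1}$$

*(iii) Pairing the vectors.* Choose orthonormal bases $\{e_k\}$ of $\mathbb C^m$ and $\{f_k\}$ of $\mathbb C^n$ consisting of singular vectors, so that $Ke_k=t_kf_k$ and $K^\dagger f_k=t_ke_k$ with $0\le t_k<1$. Pad the shorter basis with zero vectors, for which $t_k=0$. Set $x_k=Xe_k$, $y_k=Yf_k$ and

$$u_k=\frac{x_k+t_ky_k}{\sqrt{1-t_k^2}},\qquad v_k=\frac{t_kx_k+y_k}{\sqrt{1-t_k^2}}.\tag{A2}$$

By (A1), $A=\sum_k[u_k]$ and $B=\sum_k[v_k]$. In each difference the cross terms cancel, so $[u_k]-[v_k]=[x_k]-[y_k]$. As $x_k\perp y_k$,

$$\sum_k\big\|[u_k]-[v_k]\big\|_1=\sum_k\big(\|x_k\|^2+\|y_k\|^2\big)=\operatorname{Tr}\Delta_++\operatorname{Tr}\Delta_-=\|\Delta\|_1 .\qquad∎$$

## B. The maximal coupling

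We use the standard fact that every coupling is supported on $\operatorname{ran}\rho^A\otimes\operatorname{ran}\rho^B$. The projectors onto these two ranges are denoted by $\Pi_A$ and $\Pi_B$.

*Proof of Theorem 2.*

*(i) Construction.* Apply Proposition 1 to $\rho^A,\rho^B$, omitting pairs in which both vectors vanish. The numbers $h_k=h([u_k],[v_k])$ sum to $1-D$. Let

$$\omega=\sum_k\frac{[u_k]\otimes[v_k]}{\max\{\|u_k\|^2,\|v_k\|^2\}} .$$

The remainders $R^A=\rho^A-\operatorname{Tr}_B\omega$ and $R^B=\rho^B-\operatorname{Tr}_A\omega$ are positive semidefinite, and both have trace $1-\operatorname{Tr}\omega$. Thus

$$\rho^{AB}=\omega+\frac{R^A\otimes R^B}{1-\operatorname{Tr}\omega}$$

is a separable coupling, the last term being omitted if $\operatorname{Tr}\omega=1$. Since $\operatorname{Tr}S(R^A\otimes R^B)=\operatorname{Tr}R^AR^B\ge0$, Lemma A1 gives

$$\operatorname{Tr}S\rho^{AB}\ge\sum_k\frac{|\langle u_k|v_k\rangle|^2}{\max\{\|u_k\|^2,\|v_k\|^2\}}\ge\sum_kh_k=1-D.\tag{B1}$$

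*(ii) Sufficiency of the equality condition.* We have

$$(\Pi_A\otimes\mathbb 1)\,S\,(\Pi_A\otimes\mathbb 1)=(\Pi_A\otimes\Pi_A)S\le\mathbb 1\otimes\Pi_A,$$

so $F_S\le\operatorname{Tr}\Pi_A\rho^B$. If $\rho^A\Delta_-=0$, the support projector $\Pi_-$ of $\Delta_-$ is orthogonal to $\Pi_A$, and $\operatorname{Tr}\Pi_-\rho^B=-\operatorname{Tr}\Pi_-\Delta=D$. Hence $F_S\le1-D$. The other case is symmetric.

*(iii) Necessity.* Let $F_S=1-D$. We may assume $D>0$.

Suppose that $t_k>0$ for some pair in (A2). Then $x_k,y_k\ne0$ and $\langle u_k|v_k\rangle\ne0$, so

$$h_k=\|u_k\|^2-\|x_k\|^2=\|v_k\|^2-\|y_k\|^2$$

lies strictly between $0$ and $\min\{\|u_k\|^2,\|v_k\|^2\}$. By Lemma A1, inequality (B1) is then strict, a contradiction.

Hence the matrices left after the removal of common directions are $\Delta_+$ and $\Delta_-$. This means that $\rho^A=\tau+\Delta_+$ and $\rho^B=\tau+\Delta_-$ with $\tau\ge0$. If $\tau=\sum_j\tau_j[w_j]$ is a spectral decomposition, then

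$$\omega'=\sum_j\tau_j[w_j]\otimes[w_j]+\frac{\Delta_+\otimes\Delta_-}{D}$$

is a coupling with $\operatorname{Tr}S\omega'=1-D$. It is therefore optimal.

On $\operatorname{ran}\rho^A\otimes\operatorname{ran}\rho^B$, the semidefinite program defining $F_S$ has the positive definite feasible point $\rho^A\otimes\rho^B$. By Slater's theorem its dual has the same value and attains it (see also [2, Theorem 3.2]). So there are Hermitian operators $H_A,H_B$ on the two ranges such that, on this space,

$$Z=H_A\otimes\mathbb 1+\mathbb 1\otimes H_B-(\Pi_A\otimes\Pi_B)S(\Pi_A\otimes\Pi_B)\ge0,\qquad\operatorname{Tr}Z\omega'=0 .$$

Take $x\in\operatorname{ran}\Delta_+\subset\operatorname{ran}\rho^A$ and $y\in\operatorname{ran}\Delta_-\subset\operatorname{ran}\rho^B$. The vector $x\otimes y$ lies in the range of $\omega'$, so $Z$ annihilates it:

$$H_Ax\otimes y+x\otimes H_By=\Pi_Ay\otimes\Pi_Bx .$$

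The right-hand side is orthogonal to both terms on the left, because $\langle\Pi_Bx|y\rangle=\langle x|y\rangle=0$ and $\langle\Pi_Ay|x\rangle=\langle y|x\rangle=0$. It therefore vanishes for all such $x,y$. Thus $\Pi_A\Delta_-=0$ or $\Pi_B\Delta_+=0$. ∎

*Proof of Corollary 3.* For unit vectors $u,v$ write $v=\langle u|v\rangle u+v'$ with $v'\perp u$. Since $C(u\otimes u)=0$,

$$\langle u,v|C|u,v\rangle=\langle u,v'|C|u,v'\rangle\le\Lambda_C\big(1-|\langle u|v\rangle|^2\big).$$

Averaging over the pure product states which make up the coupling of Theorem 2 gives $T^Q_C\le\Lambda_CD$.

For equality, let the orthonormal pair $u,v$ attain $\Lambda_C$, and take $\rho^A=[u]$ and $\rho^B=(1-D)[u]+D[v]$. The only coupling is the product state, and it costs $\Lambda_CD$. ∎

## C. The joint range of $D$, $F$ and $F_S$

*Proof of Theorem 4.* Necessity follows from (1) and (2). For $D=0$ or $D=1$ the region (3) contains a single triple, realized by equal or by orthogonal states.

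Fix $0<D<1$ and $F$ with $1-D\le\sqrt F\le\sqrt{1-D^2}$. We construct a continuous path of qutrit pairs with these values of $D$ and $F$. It starts with $F_S=\sqrt F$ and ends with $F_S\le\max\{F,1-D\}$. Since $F_S$ is continuous [2, Proposition 2.2], all values allowed by (3) then occur. Embedding the states in a larger space changes none of the three quantities.

Consider

$$\rho^A=\operatorname{diag}(m_1+D,\,m_2,\,m_3),\qquad\rho^B=\operatorname{diag}(m_1,\,m_2+D,\,m_3),$$

where $m_i\ge0$ and $m_1+m_2+m_3=1-D$. Their trace distance is $D$, and their root fidelity is

$$1-D+g(m_1)+g(m_2),\qquad g(m)=\sqrt{m(m+D)}-m .$$

The function $g$ is continuous and strictly increasing. As $m_1=m_2=m$ runs through $[0,\frac{1-D}2]$, the root fidelity runs through $[1-D,\sqrt{1-D^2}]$. Choose $m$ so that it equals $\sqrt F$. The pure coupling

$$\sqrt{m+D}\,|1,2\rangle+\sqrt m\,|2,1\rangle+\sqrt{m_3}\,|3,3\rangle$$

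has SWAP expectation $\sqrt F$. By (1), $F_S=\sqrt F$ at this starting point.

Now lower $m_2$ and raise $m_1$, keeping $g(m_1)+g(m_2)$ fixed, until $m_2=0$ or $m_3=0$. If $m_2=0$, then $\rho^A\Delta_-=0$, so $F_S=1-D$ by Theorem 2 and the path is complete.

If $m_3=0$, both states live on one qubit. Their Bloch vectors are at Euclidean distance $2D$. Write their lengths as $\ell(\xi)$ and $\ell(\eta)$, where $\ell(x)=\sqrt{1-x^2}$ and $0\le\xi\le\eta\le1$. The usual formula for the qubit fidelity takes the form

$$1-F=D^2+\tfrac14(\eta-\xi)^2 .$$

Lower $\xi$ and $\eta$ at the same rate until $\xi=0$. Since $\ell$ is decreasing and concave, the sum $\ell(\xi)+\ell(\eta)$ does not decrease and the difference $\ell(\xi)-\ell(\eta)$ does not increase. A triangle with sides $\ell(\xi),\ell(\eta),2D$ therefore exists throughout, and it can be chosen continuously.

This continues the path with $D$ and $F$ fixed. At its end one state is pure, so the only coupling is the product state and $F_S=F$. ∎

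## D. Transport between commuting density matrices

By unitary invariance of $T^Q$, formula (4) follows from the case $\alpha=1$ of (5). Let $\rho^A=\operatorname{diag}(r)$ and $\rho^B=\operatorname{diag}(s)$. For a classical coupling $P$ of $r$ and $s$ put

$$\delta_P(\gamma)=\sum_{i,j}(P_{ij}-\gamma P_{ji})_+ .$$

**Lemma D1.** *Every classical coupling satisfies $\delta_P\ge\delta$ on $[1,\infty)$. There is a coupling for which $\delta_P=\delta$ on the whole of $[1,\infty)$.*

We use Blackwell's theorem [15] in the following form. Let $(\hat r,\hat s)$ and $(r,s)$ be two pairs of finite probability vectors. A stochastic matrix $Q$ with $Q\hat r=r$ and $Q\hat s=s$ exists iff $\|\hat r-\gamma\hat s\|_1\ge\|r-\gamma s\|_1$ for all $\gamma>0$.

*Proof.* We have $r_i-\gamma s_i=\sum_j(P_{ij}-\gamma P_{ji})$ and $s_j-\gamma r_j=\sum_i(P_{ij}-\gamma P_{ji})$. The first claim follows from subadditivity of the positive part.

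On $[1,\infty)$ the function $\delta$ is nonnegative, nonincreasing, convex and piecewise linear. Hence it is a finite sum

$$\delta(\gamma)=\sum_k(a_k-\gamma b_k)_+,\qquad a_k>b_k\ge0 .$$

Both functions in the definition of $\delta$ equal $D$ at $\gamma=1$. Comparing values and right derivatives there gives $\sum_k(a_k-b_k)=D$ and

$$\sum_kb_k=\min\Big\{\sum_{i:\,r_i>s_i}s_i,\ \sum_{i:\,s_i>r_i}r_i\Big\}\le\frac12\sum_i\min\{r_i,s_i\}=\frac{1-D}2 .$$

Thus $z=1-\sum_k(a_k+b_k)\ge0$, and the concatenations $\hat r=(a,b,z)$ and $\hat s=(b,a,z)$ are probability vectors. For $\gamma\ge1$ they satisfy

$$\sum_x(\hat r_x-\gamma\hat s_x)_+=\sum_x(\hat s_x-\gamma\hat r_x)_+=\delta(\gamma).$$

For any probability vectors $p,q$ one has $\|p-\gamma q\|_1=2\sum_x(p_x-\gamma q_x)_++\gamma-1$ and $\|p-\gamma q\|_1=\gamma\|q-\gamma^{-1}p\|_1$. So Blackwell's condition holds for all $\gamma>0$. Let $Q$ be the resulting stochastic matrix.

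Let $x\mapsto\bar x$ be the involution which exchanges the first two blocks of indices, so that $\hat s_x=\hat r_{\bar x}$. Define

$$P_{ij}=\sum_x\hat r_x\,Q_{ix}Q_{j\bar x}.$$

Its marginals are $r$ and $s$, and $P_{ji}=\sum_x\hat s_xQ_{ix}Q_{j\bar x}$. Subadditivity now gives

$$\delta_P(\gamma)\le\sum_x(\hat r_x-\gamma\hat s_x)_+=\delta(\gamma).\qquad∎$$

*Proof of Theorem 5.* We first recall the reduction to classical couplings [2,6]. The diagonal $P_{ij}=\langle i,j|\rho^{AB}|i,j\rangle$ of a quantum coupling is a classical coupling, and positivity gives $|\langle i,j|\rho^{AB}|j,i\rangle|\le\sqrt{P_{ij}P_{ji}}$. For any classical coupling $P$, all these bounds are attained by the quantum coupling

$$\sum_iP_{ii}\big[\,|i,i\rangle\big]+\sum_{i<j}\Big[\sqrt{P_{ij}}\,|i,j\rangle+\sqrt{P_{ji}}\,|j,i\rangle\Big].$$

Therefore

$$2T^Q_\alpha=\min_P\sum_{i<j}\Big(P_{ij}+P_{ji}-2\alpha\sqrt{P_{ij}P_{ji}}\Big),\qquad F_S=\max_P\sum_{i,j}\sqrt{P_{ij}P_{ji}} .\tag{D1}$$

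Fix $i<j$, and let $a\ge b$ be the two numbers $P_{ij},P_{ji}$. Using $(1+\beta)\theta=\alpha$ and $(1+\beta)\theta^2=1-\beta$, we get

$$a+b-2\alpha\sqrt{ab}=\beta(a-b)+(1+\beta)\big(\theta\sqrt a-\sqrt b\big)^2\ge\phi(a,b),$$

where

$$\phi(a,b)=\beta(a-b)+(1+\beta)\big(\theta\sqrt a-\sqrt b\big)_+^2=\beta(a-b)+\alpha\int_0^\theta(a-t^{-2}b)_+\,dt .$$

Equality holds if $b\le\theta^2a$. Otherwise choose $m\in[0,b]$ with $b-m=\theta^2(a-m)$. Subtract $m$ from $P_{ij}$ and $P_{ji}$, and add it to $P_{ii}$ and $P_{jj}$. The marginals and the other terms of the cost are unchanged, while this term becomes $\beta(a-b)=\phi(a,b)$.

We may thus replace each term of the minimum in (D1) by $\phi$. This yields

$$2T^Q_\alpha=\min_P\Big(\beta\,\delta_P(1)+\alpha\int_0^\theta\delta_P(t^{-2})\,dt\Big),$$

and Lemma D1 gives (5). ∎

## E. Optimal constants for biased tests

*Proof of Theorem 6.*

*(i) Commuting states.* For $a,b\ge0$,

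$$\min\{a,\gamma b\}+\min\{b,\gamma a\}\le\frac{1+\gamma}{\sqrt\gamma}\sqrt{ab}.$$

To see this, let $a\ge b$. If $a\le\gamma b$, the left side is $a+b\le(\gamma^{1/2}+\gamma^{-1/2})\sqrt{ab}$. If $a>\gamma b$, it is $(1+\gamma)b$, and $b\le\sqrt{ab/\gamma}$.

For the coupling with $\delta_P=\delta$ from Lemma D1, formula (D1) now gives

$$1-\delta(\gamma)=\sum_{i,j}\min\{P_{ij},\gamma P_{ji}\}\le\frac{1+\gamma}{2\sqrt\gamma}\,F_S .$$

The diagonals $(\gamma,1)/(1+\gamma)$ and $(1,\gamma)/(1+\gamma)$ have $\delta(\gamma)=0$ and $F_S\le\sqrt F=2\sqrt\gamma/(1+\gamma)$. So this constant is optimal.

*(ii) The bound for arbitrary states.* Let $\Pi_+$ be the support projector of $\Delta_+$. The error probabilities $e_A=\operatorname{Tr}\rho^A(\mathbb 1-\Pi_+)$ and $e_B=\operatorname{Tr}\rho^B\Pi_+$ sum to $1-D$. Both $e_A+\gamma e_B$ and $e_B+\gamma e_A$ are at least $1-\delta(\gamma)$. Adding these two inequalities and using Theorem 2, we get

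$$F_S\ge1-D\ge\frac2{1+\gamma}\big(1-\delta(\gamma)\big).$$

*(iii) An extremal family.* Fix $\gamma$ and let $\varepsilon>0$ be small. Put $|u\rangle=\sqrt\varepsilon\,|2\rangle+\sqrt{1-\varepsilon}\,|3\rangle$ and

$$\begin{aligned}\rho^A&=\gamma\varepsilon^2|1\rangle\langle1|+\varepsilon|u\rangle\langle u|+(1-\varepsilon-\gamma\varepsilon^2)|4\rangle\langle4|,\\ \rho^B&=\varepsilon^2|1\rangle\langle1|+(1-\varepsilon^2)|2\rangle\langle2| .\end{aligned}$$

Every coupling $\rho^{AB}$ is supported on the span of the orthonormal vectors $|x,y\rangle$ with $x\in\{1,u,4\}$ and $y\in\{1,2\}$. The only nonzero matrix elements of $S$ between these vectors are

$$\langle1,1|S|1,1\rangle=1,\qquad\langle u,2|S|u,2\rangle=\varepsilon,\qquad\langle1,2|S|u,1\rangle=\langle u,1|S|1,2\rangle=\sqrt\varepsilon .$$

The marginals bound the diagonal entries of $\rho^{AB}$ at $|1,1\rangle$, $|u,2\rangle$, $|1,2\rangle$ and $|u,1\rangle$ by $\varepsilon^2$, $\varepsilon$, $\gamma\varepsilon^2$ and $\varepsilon^2$, respectively. By positivity, $|\langle1,2|\rho^{AB}|u,1\rangle|\le\sqrt\gamma\,\varepsilon^2$. Hence

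$$F_S\le2\varepsilon^2\big(1+\sqrt{\gamma\varepsilon}\big).$$

On the other hand, $1-\delta(\gamma)=\min\{h(\rho^A,\gamma\rho^B),\,h(\gamma\rho^A,\rho^B)\}$. Both states are block diagonal with blocks $\{1\}$, $\{2,3\}$ and $\{4\}$. Applying the lower bound of Lemma A1 to the middle block gives

$$h(\rho^A,\gamma\rho^B)\ge\gamma\varepsilon^2+\varepsilon^2\,\frac{\gamma(1-\varepsilon^2)}{\varepsilon+\gamma(1-\varepsilon^2)},\qquad h(\gamma\rho^A,\rho^B)\ge\varepsilon^2+\gamma\varepsilon^2\,\frac{1-\varepsilon^2}{\gamma\varepsilon+1-\varepsilon^2}.$$

Both right-hand sides equal $(1+\gamma)\varepsilon^2(1-O(\varepsilon))$. Together with (ii), this shows that $F_S/(1-\delta(\gamma))\to2/(1+\gamma)$ as $\varepsilon\to0$. ∎
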